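# Capture Time of Voronoi Area Minimization: A Sharp Inverse-Square-Root Law for Three Equal-Speed Pursuers in the Plane

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Interception and airspace protection often call for several pursuers to close in on one evader. When all agents have the same top speed, the evader's Voronoi cell consists of the points that it can reach no later than any pursuer. Many guidance laws therefore work by shrinking this cell, called the evader's proximity region.

The classical laws use the evader's current move. Pshenichnyi [1] showed that an evader inside the convex hull of equally fast pursuers can be captured, and Ref. [2] gives a discrete-time counterpart. For three pursuers, the worst-case duration of that strategy is computed in [3] and is at most the longest side of the initial region.

A second family of laws uses positions only. In the area-minimization policy of Huang et al. [4] and Zhou et al. [5], each pursuer heads for the midpoint of the edge that it shares with the evader. Those works prove finite-time capture, with a positive capture radius, in bounded convex domains. The approach has been extended to several evaders [6], unbounded cluttered environments [7] and unequal speeds [8]. Simulations in [9] show that it can be much slower than a switching strategy. The order of its worst-case capture time does not appear to have been determined.

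Kumar and Ratnoo [10] prescribe the motion of the region itself. They steer its vertices towards its centroid and obtain the exponential area law $\dot A=-2KA$, and with it a capture time logarithmic in the capture radius. Their pursuers need the evader's velocity and may have to exceed its speed. This raises a question. If equally fast pursuers simply make $\dot A$ as negative as they can, does the exponential law survive? That choice turns out to be exactly the area-minimization policy.

This paper shows that the exponential law fails and finds the law that replaces it. The setting is the unbounded plane, with unit top speeds, an initially surrounded evader and capture radius $r_c$. The contributions are as follows:

1. Under area minimization, the first moment $M$ of the region about the evader never increases. For any number of pursuers, this gives $A(t)\le 4M(0)/t$ and capture within time $4\sqrt{M(0)/r_c}$.
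2. For three pursuers, both orders are attained from every such initial configuration, with constants that depend on the configuration. In particular, the worst-case capture time is $\Theta(r_c^{-1/2})$ as $r_c\to0$.
3. Aiming at a different point of each edge removes this growth. If the pursuers minimize the rate of change of the perimeter, capture occurs within half the initial perimeter, even for $r_c=0$, and only positions are used.

Section II states the problem and Section III derives the dynamics of the region. Section IV proves the bounds for area minimization, Section V presents the perimeter policy, and Section VI concludes.

## II. Problem Statement

Consider $N\ge3$ pursuers at positions $p_i\in\mathbb R^2$ and an evader at $e\in\mathbb R^2$, with measurable inputs

$$\dot p_i=u_i,\qquad \dot e=v,\qquad |u_i|\le1,\quad |v|\le 1. \tag{1}$$

The following assumptions are made:

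- **(A1)** The evader starts in the interior of the convex hull of the pursuers, and not at a pursuer's position.
- **(A2)** The plane has no obstacles or boundary.
- **(A3)** The pursuers know all current positions, but not $v$.

Capture occurs when $|p_i-e|\le r_c$ for some $i$. A pursuer is *active* if its bisector with the evader contains an edge of the evader's Voronoi cell.

A *motion* under a policy is a solution of Eq. (1) in which, at almost every time, all active pursuers obey the policy. Inactive pursuers may move arbitrarily. For $N=3$, both policies considered here are smooth, so each evader input determines a unique motion up to capture. For $N>3$ they are discontinuous. The results then hold for every motion, and existence of motions is not discussed.

The objective is to determine $T(r_c)$, the supremum of the durations of capture-free motions under area minimization from a given initial configuration.

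## III. Evader Proximity Region

### A. Motion of the Edges

Write $\hat x=x/|x|$, and let $x^\perp$ be $x$ rotated counterclockwise by $\pi/2$. Put $p_i-e=2s_in_i$, where $s_i>0$ and $|n_i|=1$. With the evader as origin, its proximity region is

$$S=\{x:\ n_i\cdot x\le s_i\ \text{ for all } i\}.$$

By (A1), $S$ is initially a bounded polygon. Denote its area by $A$, its perimeter by $P$ and its minimum width by $w(S)$. Its first moment is

$$M=\int_S|x|\,dx .$$

The initial values are $A_0$, $P_0$ and $M_0$. Edge $i$ has length $L_i$ and midpoint $m_i$.

Let $\omega_i$ be the angular velocity of $n_i$, and let $R_ix=x-2(n_i\cdot x)n_i$. The outward velocity of edge $i$ at a point $x$, relative to the evader, is

$$\nu_i(x)=\dot s_i-\omega_i\,n_i^\perp\cdot x=\frac{x\cdot R_i(v-u_i)}{2s_i}. \tag{2}$$

Suppose pursuer $i$ heads at unit speed for a point $a_i$ of its edge. Then $u_i=R_i\hat a_i$, and

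$$2\dot s_i=-(\hat a_i+v)\cdot n_i,\qquad 2s_i\omega_i=(\hat a_i-v)\cdot n_i^\perp, \tag{3}$$

$$\nu_i(x)=\frac{x\cdot(R_iv-\hat a_i)}{2s_i}=\frac{x\cdot(v-\hat a_i)}{2s_i}-n_i\cdot v. \tag{4}$$

**Remark 1.** While $S$ is bounded and all $s_i>0$, the quantities $A$, $M$ and $P$ are locally Lipschitz in time. Keeping only one pursuer per edge at a given time leaves $S$ unchanged at that time, and can only enlarge it at nearby times. All three quantities are monotone under inclusion. Their derivatives can therefore be computed, almost everywhere, from the retained pursuers alone. Sums below run over the edges.

The next lemma says that, at its aim point, an edge closes in on the evader at least as fast as under the velocity-based strategy of [1–3].

**Lemma 1.** *Let each active pursuer head at unit speed for a point $a_i$ of its edge. Let $Q$ be a convex polygon with the same outer normals as $S$ and edge lengths $c_i$. Then, for every $|v|\le1$,*

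$$\sum_i c_i\,\nu_i(a_i)\le -w(Q).$$

*Proof.* The left side is affine in $v$, so it suffices to take $|v|=1$. The two forms in Eq. (4) give $\nu_i(a_i)\le0$ and $\nu_i(a_i)\le-n_i\cdot v$. The sum is therefore at most $-\sum_i c_i\max(n_i\cdot v,0)$. This is minus the width of $Q$ in the direction $v^\perp$. ∎

### B. Area Dynamics

Since $\nu_i$ is affine along the edge, $\dot A=\sum_iL_i\nu_i(m_i)$. By Eq. (2), whatever $v$ is, this rate is minimized by

$$u_i=R_i\hat m_i,\qquad\text{that is, } a_i=m_i. \tag{5}$$

This is the area-minimization policy of [4,5]. Lemma 1 with $Q=S$ gives

$$\dot A\le -w(S). \tag{6}$$

If all $s_i\ge\eta$ and $x\in S$, then $S$ contains a triangle of area $\eta|x|$, so $|x|\le A_0/\eta$. Hence $S$ remains bounded until capture.

**Remark 2.** In this notation, the law of [10] reads $u_i=R_iv-2Kd_in_i$, where $d_i$ is the distance from the centroid to the line of edge $i$. It requires speeds up to $|v|+2Kd_i$. Equation (6) would also give exponential decay if the diameter of $S$ were bounded independently of $r_c$, because $w(S)\ge A/\operatorname{diam}S$. Lemma 4 shows that no such bound holds.

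## IV. Capture Time under Area Minimization

Throughout this section, the pursuers follow Eq. (5).

### A. Upper Bound

**Theorem 1.** *For every $N\ge3$, the moment $M$ is nonincreasing along every motion.*

*Proof.* Let $g(x)=\tfrac14|x|\,x\cdot v^\perp$, and let $[g]_i$ be its counterclockwise increment along edge $i$. These increments sum to zero, so

$$\dot M=\sum_iF_i,\qquad F_i=\int_{\text{edge }i}|x|\,\nu_i(x)+[g]_i .$$

It suffices to show that each $F_i\le0$.

Fix an edge and drop its index. By homogeneity, take $s=1$. Parametrize the edge by $x=n+yn^\perp$ with $\ell-h\le y\le\ell+h$, and put

$$r=\sqrt{1+y^2},\quad \rho=\sqrt{1+\ell^2},\quad I=\int r\,dy,\quad J=\int yr\,dy,\quad \Lambda=\frac12\int\frac{dy}{r}.$$

Let $b\pm d$ be the values of $r$ at $y=\ell\pm h$. Subtracting their squares gives $bd=\ell h$. Integration gives

$$I=\ell d+hb+\Lambda,\qquad J=2b^2d+\tfrac23d^3=2\ell hb+\tfrac23d^3 .$$

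Write $v=v_1n+v_2n^\perp$. Then $2[g]=(\ell d+hb)v_1-d\,v_2$, and Eq. (4) yields

$$2F=(J-d)v_2-\Lambda v_1-\frac{\ell J+I}{\rho}.$$

With $U=J-d$ and $W=I+\ell d$, it remains to prove

$$\rho\sqrt{U^2+\Lambda^2}\le \ell U+W. \tag{7}$$

Both sides are even in $\ell$, so let $\ell\ge0$. The triangle inequality gives $b\ge h$, and hence $0\le d\le\ell$. Also $b\ge1$. Consequently,

$$0\le U\le 2\ell hb+\tfrac23\ell^2d\le2\ell W .$$

Further, $\Lambda\le h$, and convexity of $r$ gives $I\ge2h\rho$. Thus $\rho\Lambda\le W$. It follows that

$$\rho^2(U^2+\Lambda^2)=\ell^2U^2+U^2+\rho^2\Lambda^2\le\ell^2U^2+2\ell UW+W^2,$$

which is Eq. (7). ∎

**Theorem 2.** *For every $N\ge3$ and $r_c>0$, every motion satisfies $A(t)\le 4M_0/t$ until capture, and*

$$T(r_c)\le4\sqrt{M_0/r_c}. \tag{8}$$

*Proof.* The region lies in a strip of width $w=w(S)$. Its part within distance $y$ of the evader therefore has area at most $2wy$, and

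$$M\ge\int_0^{A/(2w)}(A-2wy)\,dy=\frac{A^2}{4w}.$$

Theorem 1 and Eq. (6) now give $\dot A\le-A^2/(4M_0)$. Hence $1/A(t)\ge1/A_0+t/(4M_0)$.

At time $2\sqrt{M_0/r_c}$, the area is thus at most $2\sqrt{M_0r_c}$. Before capture, $S$ contains a disk of diameter $r_c$, so $\dot A\le-r_c$. Capture follows within a further time $2\sqrt{M_0/r_c}$. ∎

### B. Lower Bound for Three Pursuers

The evader proceeds in four steps. It lets one pursuer come very close, uses that pursuer to turn the region into a thin wedge, stretches the wedge, and runs along it. Its inputs are described as feedback laws, each of which generates an ordinary input $v(t)$.

Label the pursuers $0,1,2$. After reflecting the plane if necessary, their edges are in counterclockwise order. Let $\alpha$, $\gamma$ and $\phi$ be the angles of the triangle $S$ between edges $0$ and $1$, edges $0$ and $2$, and edges $1$ and $2$, respectively. Put $h=L_0/2$. Resolve vectors in the rotating frame in which

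$$n_0=(0,-1),\qquad n_1=(\sin\alpha,\cos\alpha),\qquad n_2=(-\sin\gamma,\cos\gamma).$$

Define $\ell$ and $\theta\in(0,\pi)$ by $m_0=(\ell,-s_0)$ and $\ell=s_0\cot\theta$. Then

$$s_1=(h+\ell)\sin\alpha-s_0\cos\alpha,\qquad s_2=(h-\ell)\sin\gamma-s_0\cos\gamma, \tag{9}$$

$$m_1=m_0+\frac{h\sin\alpha}{\sin\phi}(\cos\gamma,\sin\gamma),\qquad m_2=m_0+\frac{h\sin\gamma}{\sin\phi}(-\cos\alpha,\sin\alpha). \tag{10}$$

By Eq. (3),

$$v=(\cos\theta-2s_0\omega_0,\ \sin\theta+2\dot s_0). \tag{11}$$

The evader may therefore treat $\omega_0$ and $\dot s_0$ as its inputs, subject to $|v|\le1$.

The angles satisfy $\dot\alpha=\omega_0-\omega_1$, $\dot\gamma=\omega_2-\omega_0$ and $\dot\phi=\omega_1-\omega_2$. Differentiating Eq. (9) gives

$$2\dot\ell=\frac{\dot s_1+\dot s_0\cos\alpha}{\sin\alpha}-\frac{\dot s_2+\dot s_0\cos\gamma}{\sin\gamma}+G_1(\omega_1-\omega_0)+G_2(\omega_2-\omega_0), \tag{12}$$

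where $G_1=(h+\ell)\cot\alpha+s_0$ and $G_2=(h-\ell)\cot\gamma+s_0$.

Let $\xi=(s_1,s_2,\phi)\in\Xi=(0,\infty)^2\times(0,\pi)$. If $s_1$ and $s_2$ are bounded below, then $S$ contains a half-disk of fixed radius. Since also $A\le A_0$, the triangle $S$ ranges over a compact family of nondegenerate triangles.

At $s_0=\ell=0$, Eq. (9) and $\alpha+\gamma=\pi-\phi$ have a unique solution $(h,\alpha,\gamma)$. It is nondegenerate because $\cot\alpha+\cot\gamma>0$. Hence $h$, $\alpha$ and $\gamma$ are smooth functions of $(s_0,\ell,\xi)$ for small $s_0$ and $\ell$.

**Lemma 2.** *The evader has an input under which, after relabeling, $s_0\to0$ in finite time while $\xi$ converges to a point $\xi^0\in\Xi$.*

*Proof.* Let $i$ be a nearest pursuer, and let $j\ne i$. The altitude onto edge $i$ is

$$H_i=\frac{\sum_ks_kL_k}{L_i}\ge \frac{s_iP}{L_i}>2s_i .$$

Thus $m_j\cdot n_i=s_i-H_i/2<0$, and so $\hat m_j\cdot n_j<\hat m_j\cdot(n_j-n_i)\le|n_i-n_j|$. For $v=(n_i-n_j)/|n_i-n_j|$, Eq. (3) then gives

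$$\dot s_j-\dot s_i>0,\qquad \dot s_i\le-\tfrac14|n_i-n_j|. \tag{13}$$

The states with $\min_k s_k\ge\eta$ and $A\le A_0$ form a compact set. On this set, the first inequality in Eq. (13) persists for a uniform time step with $v$ held fixed.

Take such steps repeatedly, choosing $i$ nearest and $j$ farthest at the start of each. After one short initial step, $\max_k s_k-\min_k s_k$ stays above a number $\mu>0$ that does not depend on $\eta$. By Theorem 2, $\min_k s_k$ reaches any prescribed small $\eta$. At that time, relabel so that $\eta=s_0\le s_1\le s_2$. Then $s_2\ge\mu$.

Now use the above input as a feedback with $(i,j)=(0,1)$, taking $\eta<\mu/2$. Since $|\dot s_2|\le1$, the bound $s_2\ge\mu/2$ holds for a time $\mu/2$. During this time pursuer $0$ remains nearest, and $s_1-s_0$ strictly increases. Moreover,

$$A_0\ge H_2^2\tan(\alpha/2)\ge(\mu/2)^2\tan(\alpha/2).$$

Hence $|n_0-n_1|=2\cos(\alpha/2)$ is bounded below independently of $\eta$. For small $\eta$, Eq. (13) drives $s_0$ to zero within this time, while $s_1$ and $s_2$ have positive limits.

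Finally, $|\omega_k|\le1/s_k$ for $k=1,2$, so $\phi$ converges. Its limit lies in $(0,\pi)$ by the compactness noted before the lemma. ∎

Let $\varepsilon>0$ be a small parameter. The notation $f\asymp g$ means that $f/g$ lies between positive constants independent of $\varepsilon$. A maneuver is *safe* if $\min_k s_k\ge c\varepsilon$ throughout, for such a constant $c$. For $\ell>0$, define

$$E=\phi^2+\frac{\gamma}{\phi}+\frac{\theta}{\phi}+\frac{\ell\phi}{s_2}. \tag{14}$$

**Lemma 3.** *For each $\delta>0$, there are $\vartheta\in(0,\pi/2)$ and $\xi^*\in\Xi$ with the following property. For all small $\varepsilon$, the evader can safely reach a state with $s_0\asymp\varepsilon$, $\theta=\vartheta$, $\xi=\xi^*+o(1)$ and $E<\delta$.*

*Proof.* Stop the motion of Lemma 2 when $s_0$ first equals $\varepsilon$, so that $\xi=\xi^0+o(1)$. Two maneuvers are available for any fixed $\vartheta\in(0,\pi/2)$.

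*Resetting.* Use $v=(1,0)$ if $\theta>\vartheta$, and $v=(-1,0)$ if $\theta<\vartheta$, until $\theta=\vartheta$. By Eq. (11), $\omega_0$ keeps one sign, and

$$2s_0|\omega_0|\ge1-\cos\vartheta,\qquad -\tfrac12\le\dot s_0\le0 .$$

Since $\omega_1=O(1)$ and $\alpha$ stays in $(0,\pi)$, it follows that $\int|\omega_0|\,dt\le2\pi$ for small $\varepsilon$. The maneuver therefore ends in time $O(\varepsilon)$ and changes $\xi$ by $O(\varepsilon)$. As $|\dot s_0|/s_0=O(|\omega_0|)$, it changes $s_0$ by a bounded factor.

*Tracking.* Starting from $\theta=\vartheta$, set $\dot s_0=-\kappa s_0$ and choose $\omega_0$ so that $\dot\ell=\dot s_0\cot\vartheta$. This keeps $\theta=\vartheta$.

Such a choice exists. The right side of Eq. (12), including its dependence through $v$, is affine in $\omega_0$ with slope $-h(\cot\alpha+\cot\gamma)+O(s_0)$. On compact subsets of $\Xi$, the solution is therefore smooth and has the form $\omega_0=\bar\omega(\xi)+O(s_0)$, where $\bar\omega$ does not depend on $\kappa$. By Eq. (11),

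$$|v|^2=1-4s_0(\bar\omega\cos\vartheta+\kappa\sin\vartheta)+O(s_0^2).$$

The input is thus admissible for large fixed $\kappa$ and small $\varepsilon$. Over bounded times, $s_0$ changes by a bounded factor.

*The limiting flow.* Let $\varepsilon\to0$ and then $\vartheta\to0$. The tracked trajectory of $\xi$ converges, on compact intervals of existence, to the solution of Eqs. (3), (9) and (10) with $s_0=\ell=0$ and $v=(1,0)$. That system is

$$2\dot s_1=-\sin\phi-\sin\alpha,\qquad 2\dot s_2=-\sin\phi+\sin\gamma,$$

$$\dot\phi=\frac{\cos\phi+\cos\alpha}{2s_1}+\frac{\cos\phi-\cos\gamma}{2s_2}.$$

Put $z=s_1/s_2$, $\chi=\cos\phi$ and $D=\sqrt{1+z^2-2z\chi}$. Then $\sin\alpha:\sin\gamma:\sin\phi=z:1:D$, while $\cos\alpha=(1-z\chi)/D$ and $\cos\gamma=(z-\chi)/D$. With $\Delta=(z-1)D-2z$, the system becomes

$$\frac{\dot z}{z}=\frac{\Delta\sin\phi}{2s_1D},\qquad \frac{d\chi}{d\log z}=\frac{(1+z)(z-1-\chi D)}{\Delta},\qquad \frac{d\log s_1}{d\log z}=-\frac{D+z}{\Delta}. \tag{15}$$

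Labels $1$ and $2$ can be exchanged by a reflection, so assume $z\le1$ at $\xi^0$. Then $\Delta\le-2z$, and $z$ decreases. For $z<1$, the equation for $\chi$ points strictly into $(-1,1)$ at both endpoints as $z$ decreases. The solution therefore stays in $\Xi$ and reaches $z\le1/5$ in finite time.

Exchange labels $1$ and $2$ at that point, and follow Eq. (15) again from $z\ge5$. Now

$$0<(z-1)^2-2z\le\Delta\le z^2-1,$$

so $z$ increases. The value $\chi=1$ is a solution of the second equation in Eq. (15), and hence is never reached. Further,

$$z-1-\chi D\ge\tfrac12(z-1)(1-\chi).$$

This is immediate for $\chi\le0$. For $\chi>0$, it follows from $D\le z-1+z(1-\chi)/(z-1)$. Therefore $d\chi/d\log z\ge(1-\chi)/2$.

The solution thus reaches arbitrarily large $z$ inside $\Xi$, and $\phi\to0$ as $z\to\infty$. Since $\gamma$ is acute and $\sin\gamma=\sin\phi/D$, also $\gamma/\phi\to0$. End this second arc at a point where $\phi^2+\gamma/\phi<\delta/2$.

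The evader follows the two arcs by tracking, and resets before each. Choose $\vartheta$ small, then $\kappa$ large, and then $\varepsilon$ small. The final state has $\ell=O(\varepsilon)$ and the stated properties. ∎

**Lemma 4.** *For all small $\varepsilon$, the evader can safely reach a state with*

$$s_0\asymp s_2\asymp\varepsilon,\qquad s_1\asymp1,\qquad h\asymp\varepsilon^{-1/2},\qquad \ell,\ L_1,\ A=O(\sqrt\varepsilon). \tag{16}$$

*Proof.* Start from the state of Lemma 3, with an absolute constant $\delta$ fixed below. From now on, hold $s_0$ constant and take $0\le\omega_0\le\phi^2/s_2$.

*Estimates for small $E$.* Write $\simeq$ for equality up to a factor $1+O(E)$. All implied constants in these estimates are absolute.

Since $s_0/s_2=(\ell\phi/s_2)(\tan\theta/\phi)=O(E^2)$, Eq. (11) gives

$$|v|\le1,\qquad v=\big(1+O(E\phi^2),\ O(E\phi)\big).$$

Equations (9) and (10) give

$$h\simeq s_2/\gamma,\qquad s_1\simeq h\phi,\qquad L_1/2=|m_2-m_0|\simeq s_2/\phi. \tag{17}$$

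They also show that the polar angle of $m_1$ is $O(\gamma)$ and that of $m_2$ is $\simeq\phi$. The vectors $n_1^\perp$ and $-n_2^\perp$ have polar angles $\phi+\gamma$ and $\gamma$. Substituting in Eq. (3),

$$\dot s_1=O(\phi),\qquad \omega_1=O(\phi^2/s_1),\qquad \dot s_2\simeq-\frac\phi2,\qquad \omega_2\simeq\frac{\phi^2}{4s_2}. \tag{18}$$

In Eq. (12), the first three terms are $O(\phi/\gamma)$, and $G_2\simeq h/\gamma$. Hence

$$2\dot\ell=\frac{\phi^2}{\gamma^2}\left(\frac14-\frac{s_2\omega_0}{\phi^2}+O(E)\right). \tag{19}$$

For small $E$, the input $\omega_0=0$ therefore gives $\dot\ell\ge1$. Since $\dot\ell$ is affine in $\omega_0$, there is also a smooth feedback $\omega_0\in(0,\phi^2/s_2)$ that gives $\dot\ell=0$.

*Stretching.* First use $\omega_0=0$ until $\ell=\sqrt{s_0s_2^*}/\phi^*$, where stars denote components of $\xi^*$. This takes time $O(\sqrt\varepsilon)$, changes $\xi$ and $\gamma$ by $o(1)$, and decreases $\theta$. Thus $E<2\delta$ throughout.

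Next hold $\ell$ constant until $s_2=Zs_0$, where $Z$ is a large constant. By Eq. (18) and $s_2/s_1\simeq\gamma/\phi$,

$$\frac{d\log(\phi/\sqrt{s_2})}{d\log s_2}=O(E),\qquad \frac{d\log s_1}{d\log s_2}=O(E). \tag{20}$$

Suppose that, up to some time in this phase, $E$ is small enough for the estimates above, and that $\phi/\sqrt{s_2}$ and $s_1$ are within a factor $2$ of their starred values. Bounding the four terms of Eq. (14), with $\theta\le s_0/\ell$, gives

$$E\le C\left(\delta\,\frac{s_2}{s_2^*}+\sqrt{\frac{s_0}{s_2}}\right)$$

for an absolute constant $C$. Both $E$ and $\int E\,|d\log s_2|$ are then $O(\delta+Z^{-1/2})$.

Fix $\delta$ small and $Z$ large. By Eq. (20), the supposed bounds then hold with strict margin, so by continuity they persist until $s_2=Zs_0$.

At that time, $\phi\asymp\sqrt\varepsilon$ and $s_1\asymp1$. Equation (17) and $2A=\sum_k s_kL_k$ give Eq. (16). ∎

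**Theorem 3.** *Let $N=3$, and fix any initial configuration satisfying (A1). There is a constant $c>0$ such that, for all sufficiently small $r_c>0$,*

$$\frac{c}{\sqrt{r_c}}\le T(r_c)\le\frac{4\sqrt{M_0}}{\sqrt{r_c}} .$$

*Moreover, for each sufficiently large $t$, some evader input keeps all pursuers at distance at least $c/t^2$ up to time $t$ and gives $A(t)\ge c/t$.*

*Proof.* The upper bound is Theorem 2. For the lower bounds, reach the state of Lemma 4 and restart the clock. All vertices of $S$ are then at distance $h+O(\sqrt\varepsilon)$ from the evader.

Let $q$ be the vertex opposite edge $1$, and put $X=|q|\asymp\varepsilon^{-1/2}$. The evader runs with constant velocity $v=\hat q$ for $0\le t\le X/4$. Use a nonrotating frame in which $v=(1,0)$.

No pursuer can reach the evader's destination before the evader, so $(X-t,0)\in S$. Consequently,

$$v\cdot n_k\le 2s_k/X\qquad(k=0,1,2). \tag{21}$$

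For the same reason, every point of $S$ lies within $2A/(X-t)=O(\varepsilon)$ of the first axis.

*Edge 1.* Write $n_1=(-\sin\psi,\cos\psi)$ and $b=s_1/\sin\psi$. Initially, $(-b,0)$ lies on edge $1$, so $b(0)=X+O(\sqrt\varepsilon)$. After a reflection if necessary, $\psi(0)\asymp\sqrt\varepsilon$.

As long as $s_1\asymp1$ and $\psi(0)\le\psi\le2\pi/3$, every point of edge $1$ has first coordinate

$$-b\,(1+O(\varepsilon))=-b+O(\sqrt\varepsilon).$$

Hence $\hat m_1=-v+O(\varepsilon)$, and Eq. (3) gives

$$\dot s_1=O(\varepsilon),\qquad \dot\psi=\frac{\cos\psi+O(\varepsilon)}{s_1}.$$

Since $\varepsilon X\to0$, these equations preserve the conditions on $s_1$ and $\psi$ throughout the run. They also give $\dot b\le-c_1/\varepsilon$ whenever $b\ge X/4$, for a constant $c_1>0$. Therefore

$$b(t)\le\max\{b(0)-c_1t/\varepsilon,\ X/4\}.$$

*Edges 0 and 2.* The vertex opposite edge $1$ has first coordinate at least $X-t$. For $k=0,2$, it follows that

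$$2|m_k|\ge X-t-b-O(\sqrt\varepsilon).$$

Thus $|m_k|\ge c_2\min\{t/\varepsilon,X\}$ for $t\ge t_1=C_1\varepsilon^{3/2}$, with suitable positive constants $c_2$ and $C_1$. By Eqs. (3) and (21),

$$-\frac{\dot s_k}{s_k}=\frac1{2|m_k|}+\frac{v\cdot n_k}{2s_k}\le C_2\left(\frac\varepsilon t+\frac1X\right),\qquad t_1\le t\le X/4 .$$

The integral of the right side is bounded as $\varepsilon\to0$. Before $t_1$, each $s_k$ changes by at most $t_1=o(\varepsilon)$. The run is therefore safe.

The evader has kept $\min_ks_k\ge c_3\varepsilon$ for a time at least $X/4\asymp\varepsilon^{-1/2}$. Taking $\varepsilon=r_c/c_3$ proves the lower bound on $T(r_c)$.

At the end of the run, $S$ contains the disk of radius $c_3\varepsilon$ about the evader and a point at distance $3X/4$. Its area is thus at least a constant times $\sqrt\varepsilon$. Since $A$ is nonincreasing, taking $\varepsilon$ to be a small constant times $t^{-2}$ proves the last assertion. ∎

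**Remark 3.** For three pursuers, Theorem 3 excludes every bound $A(t)\le Ce^{-2Kt}$ whose positive constants are independent of $r_c$ and of the evader's input. The stretching phase also explains the role of the first moment. It keeps $Ah$, and hence $M$, constant up to a bounded factor.

## V. Proposed Motion Policy

The evader profits from area minimization because a region of small area can be very long. A region of small perimeter cannot.

Let edge $i$ have endpoints $q_i^-$ and $q_i^+$, at which $S$ has exterior angles $\beta_i^-$ and $\beta_i^+$. The proposed policy sends each active pursuer at unit speed towards

$$a_i=\frac{\tan(\beta_i^-/2)\,q_i^-+\tan(\beta_i^+/2)\,q_i^+}{c_i},\qquad c_i=\tan\frac{\beta_i^-}2+\tan\frac{\beta_i^+}2. \tag{22}$$

Each pursuer needs only its own edge and the two adjacent angles. For a triangle, $a_i$ is the reflection in $m_i$ of the point where the inscribed (Chebyshev) circle touches edge $i$.

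**Theorem 4.** *For every $N\ge3$ and $r_c\ge0$, every motion under Eq. (22) satisfies $\dot P\le-2$ almost everywhere until capture. No capture-free motion lasts longer than $P_0/2$.*

*Proof.* Consider a vertex $q$ with exterior angle $\beta$, between edges $i$ and $j$ in counterclockwise order. Its contribution to $\dot P$ is

$$(n_i^\perp-n_j^\perp)\cdot\dot q=\tan(\beta/2)\,(n_i+n_j)\cdot\dot q=\tan(\beta/2)\,\big(\nu_i(q)+\nu_j(q)\big).$$

Since each $\nu_i$ is affine, summing over the vertices gives

$$\dot P=\sum_ic_i\,\nu_i(a_i). \tag{23}$$

The $c_i$ are the edge lengths of the polygon $Q$ that has the same outer normals as $S$ and is circumscribed about the unit circle. Lemma 1 gives $\dot P\le-w(Q)\le-2$.

In particular, $S$ stays bounded. Since $P>0$ before capture, the time bound follows. ∎

**Remark 4.** By Eqs. (2) and (23), the policy minimizes $\dot P$ for every $v$, just as Eq. (5) minimizes $\dot A$. For three pursuers, $P_0/2$ is at most $3/2$ times the longest-side bound in [3], which concerns a strategy that uses the evader's velocity.

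**Remark 5.** Consider three pursuers equally spaced on a circle of radius $2$ about the evader. Here $M_0=2\sqrt3+\ln(2+\sqrt3)$ and $P_0=6\sqrt3$. Under area minimization, the worst-case capture time is at most $8.75/\sqrt{r_c}$ and is of that order as $r_c\to0$. Under Eq. (22), it is at most $3\sqrt3$ for every $r_c\ge0$.

## VI. Conclusion

This paper examines whether exponential decay of the evader's proximity region persists when equally fast pursuers reduce its area as quickly as possible at each instant. For a surrounded evader in the plane, the first moment of the region is nonincreasing. This yields area decay of order $1/t$ and a capture time of order at most $r_c^{-1/2}$, for any number of pursuers. Against three pursuers, the evader can attain both orders from every initial configuration by stretching its region. Minimizing the perimeter instead gives a capture time bounded independently of $r_c$, with the same speeds and the same position information.

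The lower bound is proved only for three pursuers. The worst-case order for a given configuration of four or more pursuers, and the corresponding laws in bounded domains and in three dimensions, are left open.
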